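# A Square-Root Law for Irrevocable Reservations on Two Opposing Shared Lanes with Balanced Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many coordination schemes, a connected and automated vehicle (CAV) reserves its crossing time on entering a control zone and never revises it. In this paper, we ask how much throughput this commitment costs when through and left-turning vehicles share a lane. We consider two opposing single-lane approaches with equal Poisson demand, independent left turns with probability $q\le 1/2$, a common safety headway, and no limit on waiting. We show that reserving the earliest safe slot gives a capacity of exactly $1+1/(1+s+2s^2)$ vehicles per headway, where $s=\sqrt{q(1-q)}$. This falls short of the ideal value 2 by $\sqrt q+O(q)$, whereas an optimal schedule falls short by less than $2q$. Every irrevocable rule loses at least $0.963\sqrt q-O(q)$. Finally, for $0<q<1/2$, a suitable independently operated bottleneck upstream on each approach strictly increases the capacity and reduces the loss to $O(q)$.

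## 1 Introduction

Reservations allow CAVs to share a conflict zone without traffic signals; see Dresner and Stone (2004). Mahbub, Malikopoulos and Zhao (2020) applied this idea to a single-lane corridor with several conflict zones. On entering each control zone, a CAV looks for the earliest safe slot among the existing reservations, and the time it selects is never changed. Chalaki and Malikopoulos (2022) used the same search to fix the times at several adjacent intersections at once.

Queueing analyses of signal-free intersections have compared first-come-first-served sequencing with batching and polling; see Tachet et al. (2016), Miculescu and Karaman (2020), and Cheng et al. (2023). The gains there come from avoiding switchover times between conflicting streams. Levin et al. (2016) gave examples in which reservations perform worse than conventional control. Newell (1959) analyzed two opposing lanes with random left turns under a fixed-cycle signal, and Karol et al. (1987) analyzed the related head-of-line blocking in packet switches. We know of no exact capacity formula for earliest-slot reservations on shared lanes, and of no bound that isolates the cost of irrevocability.

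In this paper, we address both questions for two opposing lanes with balanced Poisson demand, a common headway, and unlimited waiting. The contributions are:

1. the exact throughput of the earliest-slot rule at every demand (Theorem 1);
2. a proof that no irrevocable rule recovers more than 4% of its capacity loss as $q\to0$, or any of it at $q=1/2$ (Theorem 2);
3. a two-zone corridor in which an added bottleneck raises the throughput (Theorem 3).

The intuition for the square root is as follows. Between left turns, the last reservations of the two lanes drift apart like a random walk, by about $q^{-1/2}$ slots. A left-turning CAV in the lagging lane must skip all these slots, and this happens at a rate of order $q$. Jumps of a lagging particle to the leader also appear in branching Brownian motion with selection; see Maillard (2016). The difficulty in Theorem 2 is that a rule may adaptively leave slots open for future left turns.

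Section 2 gives the model and the proofs, Section 3 evaluates the formulas, and Section 4 discusses their scope.

## 2 Problem Formulation

### 2.1 Traffic model, constraints, and assumptions

We consider an intersection with two opposing single-lane approaches, and take the safety headway $\rho$ as the unit of time. CAVs are indexed in their order of entry into the control zone. CAV $i$ has a lane $\ell_i\in\{1,2\}$ and a movement $a_i\in\{\mathsf T,\mathsf L\}$, through or left. Its release time $r_i$ is its entry time plus a common minimum travel time.

Two CAVs *conflict* if they have different lanes and different movements. Thus opposing through movements are compatible, and so are opposing left turns. The times $t_i$ of entry into the conflict zone must satisfy

$$t_i\ge r_i, \tag{1}$$

$$t_i\ge t_k+1\quad\text{if $k$ precedes $i$ in the same lane}, \tag{2}$$

$$|t_i-t_j|\ge1\quad\text{if $i$ and $j$ conflict}. \tag{3}$$

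By convention, each lane starts with a reservation at time 0, and $r_0=0$.

**Assumption 1.** The $r_i$ form a Poisson process of rate $\lambda>0$. Each $\ell_i$ is uniform, and $a_i=\mathsf L$ with probability $q\in(0,1/2]$. The lanes, the movements, and the Poisson process are mutually independent.

**Assumption 2.** Every schedule satisfying (1)–(3) can be executed.

The first assumption allows CAVs to enter the control zone less than one headway apart. The case $q>1/2$ follows by exchanging the movements. The second assumption is the usual point-queue idealization: it removes the maximum travel time and the low-level control problem.

We write $p=1-q$ and $s=\sqrt{pq}$. Let $x_1,x_2$ be the last reservations in the two lanes, and let $M=\max\{x_1,x_2\}$. The lane attaining $M$ is *leading* (lane 1 in a tie), and the other is *lagging*. We write $M_n$ for the value of $M$ after $n$ CAVs, and define the *throughput* as

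$$\Theta=\limsup_{n\to\infty} \frac{n}{\mathbb E M_n}.$$

By (1) and (2), $\Theta\le\min\{\lambda,2\}$. For $\lambda\ge2$ we call $2-\Theta$ the *loss*.

**Definition 1.** A rule satisfying (1)–(3) is *irrevocable* if $t_n$ is determined by $(\ell_i,a_i)_{i\le n}$ and by side information independent of all lanes and movements. The side information may include random choices and the whole sequence $(r_i)$.

**Definition 2.** The *earliest-slot rule* assigns to CAV $n$ the smallest time satisfying (1)–(3) with respect to CAVs $1,\dots,n-1$.

This is how we read the recursion in Theorem 1 of Mahbub et al. (2020). It is stated in this form in Chalaki and Malikopoulos (2022).

### 2.2 Throughput of the earliest-slot rule

Let

$$C(q)=1+\frac1{1+s+2s^2}. \tag{4}$$

We first consider the *saturated* system, in which (1) is dropped.

**Lemma 1.** *In the saturated system under the earliest-slot rule, $M_n/n\to1/C(q)$ almost surely.*

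**PROOF.** All reservations are integers. Each slot after the last lagging reservation, up to $M$, holds one CAV of the leading lane. We regard their movements as a word.

A leading arrival takes slot $M+1$ and appends a letter. A lagging arrival examines the word from the left, joins the first slot with its own movement, and deletes the word up to and including that slot. If there is no such slot, it takes $M+1$. The lead then changes, and the new word is the single letter of this CAV.

Immediately after a lagging arrival, we assign the state $a\in\{\mathsf T,\mathsf L\}$ if a CAV with movement $a$ has just changed the lead. Otherwise we assign the state $y\ge0$, the length of the word. In the latter case no remaining letter has been examined, so the letters are independent with their original law. The states therefore form an irreducible Markov chain. Between two lagging arrivals, $k\ge 0$ letters are appended with probability $2^{-k-1}$.

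Let $\pi_{\mathsf T}=p$ and $\pi_{\mathsf L}=q$, and let $\bar a$ be the movement other than $a$. Set

$$\sigma=\frac1{1+s},\qquad c=\frac1{1-s},\qquad \theta_a=\frac{\pi_a}{\pi_a+s}.$$

We claim that the weights

$$f_y=\sigma^{y+1},\qquad o_a=\tfrac12(s+\theta_a)$$

are invariant. From $s^2=pq$ we obtain $\theta_a+\theta_{\bar a}=1$, $\pi_a\theta_{\bar a}=s\theta_a$, and $\pi_a+s=(1+2s)\theta_a$. These imply

$$\sum_a\pi_a\theta_a=1-s,\qquad \sum_a\pi_ao_a=\frac12,\qquad (1+\pi_a)o_a-\pi_ao_{\bar a}=\theta_a, \tag{5}$$

and also $\theta_a+c\pi_a=c\theta_a(1+\pi_a)$.

Consider the event that the next lagging CAV has movement $a$, does not join the slot of a CAV that has just changed the lead, and faces $k$ unexamined letters. Its weight is

$$\nu_a(k)=\pi_a\Big[\sum_{y=0}^kf_y2^{-(k-y)-1}+o_{\bar a}2^{-k-1}\Big]=\pi_a\big[c\sigma^{k+1}+(o_{\bar a}-c)2^{-k-1}\big].$$

Summing the geometric series and using the identities above gives

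$$Q_a(k):=\sum_{j\ge0}\nu_a(k+j)(1-\pi_a)^j=c\theta_a\sigma^k+(o_a-c\theta_a)2^{-k}.$$

The weight entering state $a$ is $Q_a(0)=o_a$. By (5), the weight entering state $y$ is

$$\sum_a\pi_aQ_a(y+1)+\sum_a\pi_ao_a2^{-y-1}=\sigma^{y+1}+\Big(\frac12-1+\frac12\Big)2^{-y-1}=f_y.$$

This proves the claim.

Since $\sum_yf_y=1/s$ and $o_{\mathsf T}+o_{\mathsf L}=s+1/2$, the chain is positive recurrent. The long-run fraction of lagging arrivals that change the lead is

$$\beta=\frac{s+2s^2}{2+s+2s^2}.$$

The value $M$ increases by one at each leading arrival and each lead change, and at no other arrival. Hence $M_n/n\to(1+\beta)/2=1/C(q)$. ∎

We now restore (1), so the two lanes need not use a common grid of slots. Under the earliest-slot rule,

$$t_n\le\max\{r_n,M_{n-1}+1\}, \tag{6}$$

with equality for a leading arrival. Let $W_n=M_n-r_n\ge0$, and call $n$ a *tie* if $x_1=x_2$ after CAV $n$.

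**Lemma 2.** *Starting from a tie with $W=w$, the number $\tau$ of arrivals until the next tie has an exponential tail, uniformly in $w\ge0$ and also in the saturated system.*

**PROOF.** Let $x$ be the last lagging reservation. Let $u_1<\dots<u_K$ be the leading reservations that are at least $x+1$. A leading arrival increases $K$ by one.

Suppose a lagging CAV has release time $r$ and receives time $t$. Applying (6) to the CAVs holding $u_1$ and $u_2$, when they exist, gives

$$u_1<\max\{r,x+1\}+1\le t+1,\qquad u_2\le\max\{r,u_1+1\}. \tag{7}$$

If the lead changes, the new $K$ is at most 1. Otherwise, (7) shows that $u_1$ leaves the list. With probability at least $q$, the new CAV conflicts with the one at $u_1$. Then $t\ge\max\{r,u_1+1\}\ge u_2$, so $u_2$ also leaves the list.

Thus, while $K\ge3$, its increments are dominated by steps $+1,-1,-2$ with probabilities $1/2$, $p/2$, $q/2$. These steps have negative mean.

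From $K\le2$, the following three arrivals force a tie.

- The first is lagging, which gives $K\le1$.
- The second is leading, with the movement opposite to that of the CAV at $M$.
- The third is lagging, with the same movement as the second, and is released within one time unit of the first.

Indeed, the second CAV takes $M+1$. Since $K\le1$ before it arrived, (7) shows that the third cannot enter at or before $M-1$. The third conflicts with the CAV at $M$, so it also takes $M+1$.

The probability of this sequence is bounded below in terms of $q$ and $\lambda$ only. After a failed attempt $K\le5$, and the time to return to $K\le2$ has a uniform exponential tail. A geometric number of attempts gives the result. ∎

**Theorem 1.** *Under Assumptions 1 and 2, the earliest-slot rule has throughput*

$$\Theta=\min\{\lambda,C(q)\},$$

*and $M_n/n\to1/\Theta$ almost surely. For $\lambda\ge2$, its loss is $\sqrt q+O(q)$.*

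**PROOF.** After a tie, all new reservations are at least $M+1$, so old reservations cause no further conflicts. The values $V_k$ of $W$ at successive ties therefore form a Markov chain with $V_0=0$.

By (6), $|W_n-W_{n-1}|\le1+r_n-r_{n-1}$. By Lemma 2 and Wald's identities, the length and the duration of a cycle between ties have uniformly bounded second moments. Hence

$$V_k=\sum_{j<k}D(V_j)+X_k,$$

where the drift $D$ is bounded and $X_k$ is a martingale whose increments have bounded second moments. In particular, $X_k=o(k)$ almost surely. The variation of $W$ within the $k$th cycle is also $o(k)$.

A cycle started at $w$ coincides with the saturated cycle whenever all releases of the latter occur within time $w$. Let $\bar\tau$ be the mean length of a saturated cycle. Uniform integrability, Lemma 1, and the renewal-reward theorem give, as $w\to\infty$,

$$\mathbb E[\tau\mid w]\to\bar\tau,\qquad D(w)\to D_\infty=\bar\tau\big(1/C(q)-1/\lambda\big).$$

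*Case 1:* $D_\infty\le0$. Given $\eta>0$, choose $w_0$ such that $D\le\eta$ above $w_0$. Starting from the last visit to $[0,w_0]$, we obtain

$$V_k\le w_0+\sup|D|+\eta k+2\max_{j\le k}|X_j|.$$

Thus $W_n/n\to0$.

*Case 2:* $D_\infty>0$. Choose $w_0$ such that $D\ge D_\infty/2$ above $w_0$. We use the Hájek–Rényi inequality for martingales; see Chow (1960). If the increments have second moments at most $B$, then for positive nondecreasing $c_k$,

$$\mathbb P(|X_k|\ge c_k\text{ for some }k)\le B\sum_kc_k^{-2}.$$

Take $c_k=w_1-w_0+kD_\infty/2$ with $w_1$ large. Then, from any state above $w_1$, the chain stays above $w_0$ forever with probability at least $1/2$.

From any tie, $J$ opposing pairs of through CAVs arriving within unit time produce a tie with $W\ge J-1$. The level $w_1$ is therefore exceeded within a bounded number of cycles with probability bounded below. It follows that the chain eventually stays above $w_0$, and so $V_k\to\infty$. Then $V_k/k\to D_\infty$, and the average cycle length tends to $\bar\tau$. Thus $W_n/n\to1/C(q)-1/\lambda$.

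In both cases $M_n/n\to\max\{1/\lambda,1/C(q)\}$. Convergence in mean follows from $M_n\le r_n+n$. ∎

### 2.3 Limits of irrevocable rules

Let

$$b=1-\frac{\sqrt3}2,\qquad g=\sqrt{\sqrt3-\tfrac32}=0.4817\ldots,\qquad \mu=\frac{1+2q}{2+2q}.$$

The first two constants satisfy $b^2+g^2=1/4$ and $g^2=2b(1-b)$.

**Theorem 2.** *Under Assumption 1, every irrevocable rule satisfies, for all $n\ge1$,*

$$\mathbb EM_n\ge\frac n2\Big(1+g\sqrt q-\frac32q\Big), \tag{8}$$

$$\mathbb EM_n\ge\mu n-1. \tag{9}$$

*In particular, $2-\Theta\ge2g\sqrt q-O(q)$, where $2g>0.963$. At $q=1/2$, no irrevocable rule has a higher throughput than the earliest-slot rule.*

**PROOF.** Replacing each $t_i$ by $\lfloor t_i\rfloor$ preserves (2), (3), and irrevocability, and does not increase $M_n$. We do not use (1), so we may assume integer reservations. We may also assume $\mathbb EM_n<\infty$. Both bounds use potential functions, in the manner of average-cost dynamic programming.

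*Step 1: the potential for (8).* Let $\varepsilon=\sqrt q$. Define $y_0>0$ by $b\cosh y_0=1/2$, so that $b\sinh y_0=g$. Set

$$\phi(y)=\begin{cases}b\sinh(y_0-y),&0\le y\le y_0,\\ b(y_0-y),&y\ge y_0.\end{cases}$$

Then $\phi(0)=g$, $\phi'(0)=-1/2$, $-1/2\le\phi'\le-b$, and $\phi''=\phi^+$, where $z^+=\max\{z,0\}$. Moreover,

$$\int_0^y(g-bz)^+dz\le1+\phi'(y),\qquad y\ge0. \tag{10}$$

For $y\ge y_0$, this holds because the integral is at most $g^2/(2b)=1-b$. On $[0,y_0]$ we have $by\le g$, so (10) reads

$$gy-by^2/2+b\cosh(y_0-y)\le1.$$

The left side is convex, equals $1/2$ at 0, and is at most 1 at $y_0$. This proves (10).

Define $\kappa(d)=|d|/2+\phi(\varepsilon|d|)/\varepsilon$. This function is even, convex, and twice continuously differentiable. Its second derivative $\varepsilon\phi^+(\varepsilon|d|)$ is Lipschitz with constant $q/2$. With $Y=|x_1-x_2|$, our potential is

$$\Phi=\frac{x_1+x_2}2+\kappa(x_1-x_2)=M+\frac{\phi(\varepsilon Y)}\varepsilon.$$

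It satisfies $\Phi_n-\Phi_0\le M_n$.

Let $\Delta(d)=1/2+\kappa(d+1)-\kappa(d)$. This function is nondecreasing, and

$$\Delta(d)\ge b\ \text{ for all }d,\qquad \Delta(d)\ge1+\phi'(\varepsilon d)\ \text{ for }d\ge0. \tag{11}$$

Suppose CAV $i$ finds last reservations $x$ in its own lane and $x'$ in the other lane, and takes slot $t$. Then

$$\Phi_i-\Phi_{i-1}=\Delta(x-x')+\sum_{x<u<t}\Delta(u-x')=A_i+B_i+H_i.$$

Here $A_i$ is the first term, $B_i$ collects the terms with $u\le x'$, and $H_i$ collects those with $u>x'$. Averaging over the lane of CAV $i$, with $Y$ evaluated before its arrival, gives

$$\begin{aligned}\mathbb E[A_i\mid\text{past}]&=\frac12+\frac12\int_{-1}^1(1-|z|)\kappa''(Y+z)\,dz\\&\ge\frac12+\frac\varepsilon2\phi^+(\varepsilon Y)-\frac q{12}.\end{aligned} \tag{12}$$

*Step 2: the cost of a lagging left turn.* We say that CAV $i$ creates an *opening* at a slot $u>x'$ if it skips $u$, that is, $x<u<t$, or if $u=t$ and $a_i=\mathsf L$. The *depth* of the opening is $u-x'$. Let

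$$\delta_i=\sum_u\big(g-b\varepsilon(u-x-1)\big)^+,$$

where the sum runs over the openings $u>x$ created earlier in the other lane. This quantity does not depend on $a_i$, and it vanishes for a leading arrival.

Suppose CAV $i$ is lagging and turns left. If $t\le x'$, then no opposing through CAV holds slot $t$, so $t$ is an opening. By (11),

$$\varepsilon B_i\ge b\varepsilon(t-x-1)\ge g-\delta_i.$$

If instead $t>x'$, then

$$B_i=\sum_{d=1-Y}^0\Delta(d)\ge\sum_{d=-Y}^{-1}\Delta(d)=\frac{g-\phi(\varepsilon Y)}\varepsilon.$$

In both cases $\varepsilon B_i\ge g-\phi^+(\varepsilon Y)-\delta_i$. For every other arrival $B_i\ge0$. Hence

$$\mathbb EB_i\ge\frac\varepsilon2\,\mathbb E\big[g-\phi^+(\varepsilon Y)\big]-\varepsilon\,\mathbb E\delta_i.$$

Adding (12) and summing over $i$ yields

$$\mathbb EM_n\ge n\Big(\frac12+\frac{g\varepsilon}2-\frac q{12}\Big)+\mathbb E\sum_{i\le n}(H_i-\varepsilon\delta_i). \tag{13}$$

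*Step 3: the cost of an opening.* Successive CAVs in one lane have distinct values of $x$. By (10), an opening of depth $d$ therefore contributes to $\varepsilon\sum_i\delta_i$ at most

$$\varepsilon\sum_{j=0}^{d-1}(g-b\varepsilon j)^+\le\min\big\{g\varepsilon d,\ g\varepsilon+1+\phi'(\varepsilon d)\big\}.$$

Let $Z$ be the number of skipped openings. There are three kinds of openings.

- Skipped openings contribute at most $\sum_iH_i+g\varepsilon Z$ in total, by (11).
- The slot of a leading left-turning CAV contributes at most $g\varepsilon+1-b$. The expected number of these CAVs is $qn/2$.
- If the slot of a lagging left-turning CAV is an opening, its depth is one more than the number of openings that this CAV skipped. These slots contribute at most $g\varepsilon(\mathbb EZ+qn/2)$ in expectation.

Each skipped opening, and the slot of each leading arrival, adds one to $M$. Thus $\mathbb EZ\le\mathbb EM_n-n/2$. With $U=2\mathbb EM_n/n-1$, inequality (13) becomes

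$$(1+2g\varepsilon)U\ge g\varepsilon-\Big(\frac76-b\Big)q-2g\varepsilon q\ge(1+2g\varepsilon)\Big(g\varepsilon-\frac32q\Big).$$

The last step uses $7/6-b\le3/2-2g^2$, which is equivalent to $15\sqrt3\le26$. This proves (8).

*Step 4: proof of (9).* Let $v=(1-\mu)/p$. Then $v\le\mu$ because $q\le1/2$, and

$$1-\mu-pv=0,\qquad 1-2\mu+2pqv=0. \tag{14}$$

After $n$ arrivals, we complete the schedule fictitiously. The future CAVs of the lagging lane receive, in order, the earliest slots allowed by (2) and (3), for as long as these slots do not exceed $M_n$. Let $N_j$ count the real and fictitious reservations in lane $j$. Let $\chi=1$ if the first unplaced CAVs of the two lanes conflict, and $\chi=0$ otherwise. Set

$$\Psi_n=M_n-\mu(N_1+N_2)+v\chi.$$

Since $v\le\mu$, reducing either $N_j$ cannot decrease $\Psi$.

Suppose CAV $n+1$, in lane $j$, takes slot $t$. If $t\le M_n$, then $N_j$ cannot increase, because taking the earliest slots places the largest possible number of CAVs. The other count is unchanged, so $\Psi$ does not decrease.

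If $t>M_n$, we first discard any fictitious reservations of lane $j$, which does not decrease $\Psi$. We then obtain the new completion by adding the slots $M_n+1,\dots,t$ one at a time. Each slot before $t$ receives the first unplaced CAV of the other lane. Slot $t$ receives CAV $n+1$, together with the first unplaced opposing CAV if $\chi=0$.

Condition on the side information and the first $n+1$ arrivals, which determine $t$. Whenever a CAV is placed in this procedure, the movement of its successor is independent of everything examined so far.

- If one CAV is placed, the new $\chi$ equals 1 with probability at least $q$. The expected change in $\Psi$ is at least $1-\mu+qv-v$.
- If two are placed, the expected change is $1-2\mu+2pqv$.

Both quantities vanish by (14). Hence $\mathbb E\Psi_n\ge\mathbb E\Psi_0\ge0$. Since $N_1+N_2\ge n$ and $v\le1$, we obtain (9).

At $q=1/2$, we have $1/\mu=3/2=C(1/2)$. Together with $\Theta\le\lambda$ and Theorem 1, this gives the last assertion. ∎

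The next result shows that the square root is caused by irrevocability and not by constraints (1)–(3).

**Proposition 1.** *Under Assumption 1, let $\lambda\ge2$. Let $M_n^*$ be the minimum of $\max_{i\le n}t_i$ over all schedules satisfying (1)–(3). Then $\limsup_n\mathbb EM_n^*/n<\mu$. In particular, optimal scheduling loses less than $2q$.*

**PROOF.** First ignore (1). In each slot, serve the first CAVs of both lanes if their movements agree, and otherwise serve the one turning left. The slots that serve two CAVs end independent, identically distributed cycles. A cycle contains on average $2pq/p=2q$ slots with one CAV, divided equally between the lanes. Hence the first $n$ CAVs need $\mu n+o(n)$ slots.

Group the cycles in consecutive pairs. With probability $p^4q^4$, a pair consists of the movements $\mathsf{LLTT}$ in lane 1 and $\mathsf{TLLT}$ in lane 2, and uses six slots. Five slots with movements $\mathsf T,\mathsf L,\mathsf L,\mathsf T,\mathsf T$ serve the same CAVs. This saves a positive fraction of the slots.

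The $k$th CAV of a lane has a slot at least $k$ and a release time $2k/\lambda+o(k)$. Delaying the schedule by $o(n)$ therefore restores (1). The bound passes to expectations because $M_n^*\le r_n+n$. Finally, $2-1/\mu=2q/(1+2q)<2q$. ∎

Mahbub et al. (2020) present their recursion as minimizing the total time needed to process the CAVs. By (9) and Proposition 1, in the present geometry with $\lambda\ge2$, no irrevocable rule does so, even asymptotically.

### 2.4 Two zones in series

We now add a speed reduction zone upstream on each approach. It is used by that lane only, runs the earliest-slot rule, and has headway

$$h=1+\frac{3s^2}{2+s^2}.$$

The Poisson times $r_i$ are now the release times at these zones. A CAV enters its upstream zone at $e_i=\max\{r_i,e_k+h\}$, where $k$ is its predecessor in the lane. After a travel time common to all CAVs, it reaches the control zone of the intersection and makes its reservation there. The zones exchange no information.

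**Theorem 3.** *Under Assumptions 1 and 2, this corridor has throughput*

$$\Theta=\min\Big\{\lambda,\ \frac{2+s^2}{1+2s^2}\Big\}.$$

*For $\lambda\ge2$, its loss is $3q+O(q)$, and the following hold.*

*(i) If $q<1/2$, its throughput exceeds the throughput $C(q)$ without the upstream zones.*

*(ii) If $q\le1/40$, its throughput exceeds that of every rule that irrevocably fixes the intersection times at the corridor entry.*

**PROOF.** Let $\lambda'=\min\{\lambda,2/h\}$ and $\omega=\lambda'h/2\le1$. We relabel the CAVs in increasing order of $e_i$. In each lane the $k$th entry occurs at time $2k/\lambda'+o(k)$. Thus $e_n/n\to1/\lambda'$, and the relabeling changes index $n$ by $o(n)$. The movements remain independent, and independent of the lanes and times. We omit the common travel time, which adds only a constant to the bounds below.

Cut the sequence of CAVs into maximal *stretches* in which the lanes alternate. Within each stretch, cut every maximal run of equal movements, from the left, into pairs and at most one single CAV. Call these pairs and singles *groups*. Let $G_n$ be the number of groups formed by the first $n$ CAVs.

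The two members of a pair are compatible and use different lanes. A group whose last member has release time $e$ therefore raises $M$ to at most $\max\{e,M+1\}$. With $e_0=G_0=0$, it follows that

$$e_n\le M_n\le\max_{0\le k\le n}(e_k+G_n-G_k). \tag{15}$$

*Groups in one stretch.* A stretch of length $k$ with $R$ runs of odd length has $(k+R)/2$ groups. At any position other than the first, a run of movement $a$ starts with probability $s^2$. If $l$ positions are available to it, its length is odd with probability $(1-(-\pi_a)^l)/(1+\pi_a)$. Summing over $l=1,\dots,k-1$ gives

$$\mathbb ER\le1+ks^2\Big(\frac1{1+p}+\frac1{1+q}\Big)=1+k(h-1).$$

The expected number of groups is thus at most $(kh+1)/2$.

*Number of stretches.* Each upstream zone is an M/D/1 queue with service time $h$, whose services start at the times $e_i$. If CAV $i>1$ starts a stretch, the other lane has no entry in $(e_i-h,e_i]$, so the other queue is idle at $e_i$. Let $I_n$ count the CAVs $i\le n$ that find the other queue idle. We claim that $I_n/n\to1-\omega$ almost surely.

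If $\lambda<2/h$, the two queues are independent and stable, and they regenerate together when both are empty. The ergodic theorem gives as the limit the stationary idle probability $1-\omega$.

If $\lambda\ge2/h$, the idle time up to time $t$ is $o(t)$. The idle periods are independent and exponential with a common mean, so their number is also $o(t)$. Entries in one lane are at least $h$ apart, and hence $I_n=o(n)$. This proves the claim.

*Conclusion.* Condition on the lanes and times. Changing one movement changes $G_n$ by at most 2. By the bounded differences inequality of McDiarmid (1989), $G_n$ differs from its conditional mean by more than $z$ with probability at most $2e^{-z^2/(2n)}$. The difference is therefore $o(n)$ almost surely.

Also, $G_n-G_k$ is at most the number of groups obtained by restarting the construction at $k+1$. Hence, uniformly in $k\le n$,

$$G_n-G_k\le\frac{h+1-\omega}2(n-k)+o(n)\le\frac{n-k}{\lambda'}+o(n).$$

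The last inequality is $h+1-\omega\le h/\omega$, which holds because $\omega\le1\le h$. By (15), $M_n/n\to1/\lambda'$ almost surely. In the original labeling, $M_n$ is at most a constant multiple of $r_n+n$, so the convergence also holds in mean. Since $2/h=(2+s^2)/(1+2s^2)$, the throughput formula follows.

Assertion (i) follows from

$$\frac2h-C(q)=\frac{s(1-2s)(1+s+s^2)}{(1+2s^2)(1+s+2s^2)}.$$

For (ii), any rule that fixes the intersection times at the corridor entry is subject to (8). If $q\le1/40$, then $q<g^2/9$, and so

$$h-1<\tfrac32q<g\sqrt q-\tfrac32q. \qquad∎$$

## 3 Numerical Results

Table 1 evaluates the formulas for $\lambda\ge2$. No simulation is involved.

**Table 1.** Throughput in vehicles per headway, rounded to three decimals.

| $q$ | Earliest-slot rule | Any irrevocable rule (upper bound) | Two-zone corridor | Optimal schedule (lower bound) |
|---|---|---|---|---|
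| 0.01 | 1.893 | 1.936 | 1.971 | 1.980 |
| 0.025 | 1.830 | 1.926 | 1.930 | 1.952 |
| 0.10 | 1.676 | 1.833 | 1.771 | 1.833 |
| 0.50 | 1.500 | 1.500 | 1.500 | 1.500 |

When 1% of the CAVs turn left, the earliest-slot rule loses 5.3% of the ideal throughput, while an optimal schedule loses less than 1%. The upstream zones reduce the loss to 1.5%. At $q=0.1$, they raise the throughput by 5.7%.

## 4 Concluding Remarks and Discussion

In this paper, we determined the throughput of earliest-slot reservations on two opposing shared lanes with balanced Poisson demand. For rare left turns the loss is of order $\sqrt q$, and almost all of it is unavoidable once crossing times are fixed at entry.

Operating the zones of a corridor separately is usually regarded as a limitation. Theorem 3 shows that it can also be an advantage. The upstream zones postpone the commitment and regularize the order in which the intersection receives its requests. For $q\le1/40$ and $\lambda\ge2$, no rule that commits at the corridor entry matches the resulting throughput.

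The analysis uses one common headway and does not model spillback or the low-level trajectories. Unequal demands remain to be studied. The best coefficient of $\sqrt q$ among irrevocable rules also remains open: we have placed it between $\sqrt{4\sqrt3-6}=0.963\ldots$ and 1.
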